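\documentclass[a4paper]{IEEEtran}
\usepackage{cite,amssymb,amsthm}
\usepackage[cmex10]{amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\A}{\mb{A}}
\newcommand{\B}{\mb{B}}
\newcommand{\bC}{\mb{C}}
\newcommand{\D}{\mb{D}}
\newcommand{\E}{\mb{E}}
\newcommand{\I}{\mb{I}}
\newcommand{\M}{\mb{M}}
\newcommand{\N}{\mb{N}}
\newcommand{\T}{\mb{T}}
\newcommand{\bU}{\mb{U}}
\newcommand{\V}{\mb{V}}
\newcommand{\X}{\mb{X}}
\newcommand{\Y}{\mb{Y}}
\newcommand{\Sig}{\mb{\Sigma}}
\newcommand{\Del}{\mb{\Delta}}
\newcommand{\x}{\mb{x}}
\newcommand{\y}{\mb{y}}
\newcommand{\w}{\mb{w}}
\newcommand{\ba}{\mb{a}}
\newcommand{\be}{\mb{e}}
\newcommand{\bu}{\mb{u}}
\newcommand{\bv}{\mb{v}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
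\newcommand{\cS}{\mc{S}}
\newcommand{\cJ}{\mc{J}}
\newcommand{\cD}{\mc{D}}
\newcommand{\cX}{\mc{X}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\RIP}{\mathsf{RIP}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of Minimax Lower Bounds for Kronecker-Structured Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Kronecker-structured dictionary represents tensor data by means of one small dictionary for each mode. Shakeri, Bajwa, and Sarwate bounded the minimax risk of learning such a dictionary from below, using a random packing and Fano's inequality. This paper gives a short, self-contained proof of their theorem. When only one factor is varied, the parameter set contains the vertices of an explicit Euclidean cube, and the risk can be bounded one coordinate at a time, in the manner of Assouad. The proof needs the Bessel and Cauchy--Schwarz inequalities and one Gaussian integral. It improves the constant and applies to tensors of every order. The same cube also gives the known bound for sparse Gaussian coefficients without its restricted isometry hypothesis.
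\end{abstract}

\section{Introduction}

In dictionary learning one observes noisy linear combinations of the columns of an unknown matrix and tries to recover that matrix. For images and other multiway arrays, a natural model takes the matrix to be a Kronecker product $\A\otimes\B$ of coordinate dictionaries $\A\in\bbR^{m_1\times p_1}$ and $\B\in\bbR^{m_2\times p_2}$. With unit-norm columns, such a \textit{Kronecker-structured} (KS) dictionary has $p_1(m_1-1)+p_2(m_2-1)$ degrees of freedom. The main theorem of Shakeri, Bajwa, and Sarwate~\cite[Theorem~1]{sbs16} bounds the minimax risk from below in proportion to this number, for every zero-mean coefficient distribution with finite covariance.

In this paper we prove that theorem by a direct argument, with a larger constant. We also recover the two results of~\cite{sbs16} on sparse coefficients, and the extension of the main theorem to higher-order tensors~\cite[Theorem~1]{sbs18}.

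Among earlier works, the closest are~\cite{sbs16}, its journal version~\cite{sbs18}, and the papers of Jung, Eldar, and G\"ortz on unstructured dictionaries~\cite{jung14,jung16}. Their proofs share one plan. A large, well-separated family of dictionaries is shown to exist by the probabilistic method. An estimator is then converted into a decoder for this family, and Fano's inequality is compared with an upper bound on a conditional mutual information. In the KS case all factors are perturbed, and the distance between every two of the resulting products must be estimated from both sides. We know of no other published proof of the KS bound. Later work gives sufficient sample sizes~\cite{ssb18,ghassemi19} and minimax rates for nearly coincident atoms in fixed dimension~\cite{peng26}; see~\cite{survey} for a survey.

Our proof uses no packing, concentration inequality, decoder, or information measure. It rests on two observations. First, one of the two factors carries at least half of the degrees of freedom, so the other can be held fixed, and this makes the Kronecker product linear. Second, if all sign perturbations of the free factor are kept, they form an exact cube, on which only adjacent vertices need to be compared.

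The ingredients have precedents. Perturbing each atom by signs in its orthogonal complement, and revealing the coefficients or their supports to the estimator, are taken from~\cite{jung16,sbs16,sbs18}. Arguing coordinatewise on a cube is Assouad's method~\cite{assouad,yu}, \cite[Theorem~2.12]{tsybakov}, and two-point Hellinger bounds for squared error are classical~\cite[Ch.~I]{ih}; we prove the version we need. Fixing all but one Kronecker factor is used for covariance models in~\cite[Proposition~1]{hecheng}. Our contribution is to show that this combination replaces the whole packing argument with no loss in the result.

\textbf{\textit{Notational Convention:}} Matrices and vectors are set in bold, $[K]=\{1,\dots,K\}$, and $\be_j$ is the $j$-th standard basis vector. The columns of $\B$ indexed by $\cJ$ form the matrix $\B_\cJ$. We put $\langle\A,\A'\rangle=\tr(\A^T\A')$, and write $\|\cdot\|_F$ for the associated norm and $\|\cdot\|_2$ for the spectral or Euclidean norm. Column $(j-1)p_2+l$ of $\A\otimes\B$ is $\ba_j\otimes\mb{b}_l$, and
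\begin{align}\label{eq:kron}
\langle\A\otimes\B,\A'\otimes\B'\rangle=\langle\A,\A'\rangle\langle\B,\B'\rangle .
\end{align}
The symbol $\log$ denotes the natural logarithm.

\section{Background and Problem Formulation}

Let $m=m_1m_2$ and $p=p_1p_2$. The $N$ vectorized observations are the columns of
\begin{align}\label{eq:model}
\Y=\D\X+\N\in\bbR^{m\times N}.
\end{align}
The columns of $\X\in\bbR^{p\times N}$ are i.i.d.\ copies of a coefficient vector $\x$ whose law does not depend on $\D$. The noise $\N$ is independent of $\X$ and has i.i.d.\ $\mc{N}(0,\sigma^2)$ entries, with $\sigma>0$.

Let $\cD$ be the set of products $\A\otimes\B$ with unit-norm columns. Fix a radius $r>0$ and a reference dictionary $\D_0=\A_0\otimes\B_0$ whose two factors have unit-norm columns. The unknown $\D$ lies in
\begin{align}\label{eq:ball}
\cX(\D_0,r)=\{\D'\in\cD:\|\D'-\D_0\|_F<r\}.
\end{align}
This is the neighborhood of~\cite[Eq.~(18)]{sbs18}. In~\cite{sbs16} the norm is misprinted with a square; Remark~\ref{rem:square} treats that reading.

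Throughout, we write
\begin{align*}
d&=p_1(m_1-1)+p_2(m_2-1),\\
n&=\max\{p_1(m_1-1),\,p_2(m_2-1)\}\ \geq\ d/2 .
\end{align*}
Exchanging the two factors only permutes the rows and columns of $\D$, which affects none of our assumptions. We therefore label the factors so that $n=p_1(m_1-1)$. All our bounds are trivial for $n=0$, so we take $n\geq1$.

\subsection{Minimax risk analysis}

The minimax risk is the smallest worst-case mean squared error (MSE),
\begin{align*}
\eps^*=\inf_{\wh{\D}}\ \sup_{\D\in\cX(\D_0,r)}\bbE\,\|\wh{\D}(\Y)-\D\|_F^2 .
\end{align*}
Our bounds hold for all measurable estimators with values in $\bbR^{m\times p}$, even those that also see side information $\T=\T(\X)$.

Let $\mu$ be the product of the law of $\T$ and Lebesgue measure on $\bbR^{m\times N}$. The $\mu$-density $f_\D$ of $(\T,\Y)$ is the conditional density of $\Y$ given $\T$. We compare two dictionaries through their \textit{Hellinger affinity}
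\begin{align}\label{eq:aff}
\rho(\D,\D')=\int\sqrt{f_\D f_{\D'}}\,\mathrm{d}\mu ,
\end{align}
which is computed by integrating over $\Y$ and then averaging over $\T$.

\subsection{Coefficient distribution}

We use the coefficient models of~\cite{sbs16}.

\subsubsection{General coefficients}
Here $\x$ has mean zero and a finite covariance $\Sig_x\neq\mb{0}$, and nothing else is assumed.

\subsubsection{Sparse coefficients}
Here $\cS=\supp(\x)$ is a uniformly random $s$-element subset of $[p]$. Given $\cS$, the entries on $\cS$ are i.i.d.\ with mean zero and variance $\sigma_a^2>0$, so that
\begin{align}\label{eq:cov}
\Sig_x=(s/p)\,\sigma_a^2\,\I_p .
\end{align}
If these entries are Gaussian, we speak of \textit{sparse Gaussian coefficients}.

\section{Lower Bound for General Coefficients}

The second assertion of the following theorem is~\cite[Theorem~1]{sbs16}, with its original constants.

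\begin{theorem}\label{thm:1}
In the model \eqref{eq:model}--\eqref{eq:ball} with general coefficients,
\begin{align}\label{eq:main}
\eps^*\geq\frac14\min\left\{p,\ r^2,\ \frac{n\sigma^2}{N\|\Sig_x\|_2}\right\}.
\end{align}
In particular, let $0<t<1$, $0<c_1<\frac{t}{8\log2}$, and $C_1=\frac{(1-t)p}{32r^2}$. If $\eps^*\leq\frac{2p(1-t)}{8}\min\{1,\frac{r^2}{4p}\}$, then
\begin{align}\label{eq:source1}
\eps^*\geq\frac{C_1r^2\sigma^2}{Np\|\Sig_x\|_2}\,(c_1d-3).
\end{align}
\end{theorem}

\textit{Outline of Proof:} Lemma~\ref{lem:cube} places the vertices of an $n$-dimensional cube of side $2h$ in $\cX(\D_0,r)$. Lemma~\ref{lem:risk} shows that each coordinate contributes at least $h^2/2$ to the risk if adjacent vertices have affinity at least $3/4$. A Gaussian integral then shows how large $h$ may be.

\begin{lemma}\label{lem:cube}
Let $0<\eps\leq\frac14\min\{p,r^2\}$, $h=\sqrt{2\eps/n}$, and $c=\sqrt{1-2\eps/p}$. There are orthonormal matrices $\E_1,\dots,\E_n$, orthogonal to $\D_0$, such that for every $\w\in\{\pm1\}^n$,
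\begin{align}\label{eq:cube}
\D_\w\triangleq c\,\D_0+h\sum_{i=1}^n w_i\E_i\ \in\ \cX(\D_0,r).
\end{align}
\end{lemma}

\begin{proof}
For each column $\ba_{0,j}$ of $\A_0$, choose an orthonormal basis of its orthogonal complement. Let $\bU_1,\dots,\bU_n$ list the matrices $\bu\be_j^T$, where $j\in[p_1]$ and $\bu$ is one of the $m_1-1$ vectors of the $j$-th basis. These matrices are orthonormal and orthogonal to $\A_0$. By \eqref{eq:kron}, the matrices $\E_i=\bU_i\otimes\B_0/\sqrt{p_2}$ are orthonormal and orthogonal to $\D_0$. Moreover,
\begin{align*}
\D_\w=\A_\w\otimes\B_0,\qquad \A_\w=c\,\A_0+\frac{h}{\sqrt{p_2}}\sum_i w_i\bU_i .
\end{align*}
Each column of $\A_\w$ has squared norm $c^2+(m_1-1)h^2/p_2=c^2+2\eps/p=1$, so $\D_\w\in\cD$. Since $\langle\D_\w,\D_0\rangle=cp$ and $0<c<1$,
\[
\|\D_\w-\D_0\|_F^2=2p(1-c)<2p(1-c^2)=4\eps\leq r^2 .\qedhere
\]
\end{proof}

Call $(\w,\w')$ an \textit{edge in direction $i$} if $w_i=1$, $w_i'=-1$, and the other coordinates agree. The next lemma is a form of Assouad's.

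\begin{lemma}\label{lem:risk}
In the setting of Lemma~\ref{lem:cube}, if $\rho(\D_\w,\D_{\w'})\geq3/4$ on every edge, then $\eps^*\geq\eps$.
\end{lemma}

\begin{proof}
Given an estimator $\wh{\D}$, put $g_i=\langle\wh{\D},\E_i\rangle$ and $R_i(\w)=\bbE_\w(g_i-hw_i)^2$, where $\bbE_\w$ is expectation under $\D_\w$. As $\langle\D_\w,\E_i\rangle=hw_i$, Bessel's inequality gives
\begin{align}\label{eq:bessel}
\bbE_\w\|\wh{\D}-\D_\w\|_F^2\geq\sum_{i=1}^nR_i(\w).
\end{align}
On an edge in direction $i$, multiply $2h\leq|g_i-h|+|g_i+h|$ by $\sqrt{f_{\D_\w}f_{\D_{\w'}}}$ and integrate. By Cauchy--Schwarz,
\begin{align*}
\tfrac32h\leq2h\,\rho(\D_\w,\D_{\w'})\leq\sqrt{R_i(\w)}+\sqrt{R_i(\w')},
\end{align*}
so $R_i(\w)+R_i(\w')\geq\frac12(\frac32h)^2\geq h^2$. The edges in direction $i$ split the vertices into pairs, so $R_i$ has average at least $h^2/2$ over the cube. The left side of \eqref{eq:bessel} is therefore at least $nh^2/2=\eps$ for some $\w$.
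\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Apply Lemma~\ref{lem:cube} with $\eps$ equal to the right side of \eqref{eq:main}, so that $h^2\leq\sigma^2/(2N\|\Sig_x\|_2)$. Take $\T=\X$. Given $\X$, the two laws of $\Y$ on an edge in direction $i$ are Gaussian with covariance $\sigma^2\I$ and means of the form $\M\pm\V$, where $\V=h\E_i\X$. By the parallelogram law, the geometric mean of their densities is $\exp(-\|\V\|_F^2/(2\sigma^2))$ times the Gaussian density centered at $\M$. Also, $\bbE\|\E_i\X\|_F^2=N\tr(\E_i\Sig_x\E_i^T)\leq N\|\Sig_x\|_2$. Since $e^{-z}\geq1-z$,
\begin{align*}
\rho(\D_\w,\D_{\w'})&=\bbE\exp\left(-\frac{h^2\|\E_i\X\|_F^2}{2\sigma^2}\right)\\
&\geq1-\frac{h^2N\|\Sig_x\|_2}{2\sigma^2}\geq\frac34 ,
\end{align*}
and Lemma~\ref{lem:risk} gives \eqref{eq:main}.

The hypothesis of the second assertion implies $\eps^*<\frac14\min\{p,r^2\}$. The minimum in \eqref{eq:main} must then be its third term, so $\eps^*\geq d\sigma^2/(8N\|\Sig_x\|_2)$. This implies \eqref{eq:source1}, because $C_1r^2/p<1/32$ and $c_1<1$.
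\end{proof}

\begin{remark}[Tensors of any order]
Suppose that $\D$ is a Kronecker product of $K$ factors of sizes $m_k\times p_k$, and let $p=\prod_kp_k$. Put first a factor with the largest $p_k(m_k-1)$, and let $\B_0$ be the product of the other reference factors. The proof never varies $\B_0$, so \eqref{eq:main} holds with
\begin{align*}
n=\max_kp_k(m_k-1)\geq\frac1K\sum_kp_k(m_k-1).
\end{align*}
Each of its three terms is at least the corresponding term of~\cite[Theorem~1]{sbs18}. The case $K=1$, with $\B_0=[1]$, is the unstructured problem of~\cite{jung16}.
\end{remark}

\begin{remark}[The radius]\label{rem:square}
If the neighborhood is defined by $\|\D'-\D_0\|_F^2<r$, as printed in~\cite{sbs16}, then \eqref{eq:main} holds with $r$ in place of $r^2$. The second assertion follows as above when $r\leq4$ or $r\geq p$. For general $r$ it is false under this reading, so the square is indeed a misprint. To see this, take $m_1=m_2=8$, $p_1=p_2=16$, $r=32$, $t=1/2$, and $c_1=1/20$. The constant estimator $\D_0$ shows that the hypothesis $\eps^*\leq32$ holds for every $\sigma$, while the right side of \eqref{eq:source1} tends to infinity with $\sigma$.
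\end{remark}

\section{Lower Bound for Sparse Coefficients}

Inserting \eqref{eq:cov} into Theorem~\ref{thm:1} gives the following statement, which contains~\cite[Corollary~1]{sbs16}.

\begin{cor}\label{cor:1}
In the model \eqref{eq:model}--\eqref{eq:ball} with sparse coefficients,
\begin{align*}
\eps^*\geq\frac14\min\left\{p,\ r^2,\ \frac{np\,\sigma^2}{Ns\sigma_a^2}\right\}.
\end{align*}
Under the hypotheses of \eqref{eq:source1}, $\eps^*\geq\frac{C_1r^2\sigma^2}{Ns\sigma_a^2}(c_1d-3)$.
\end{cor}

\subsection{Sparse Gaussian coefficients}

When the noise is strong, a better bound comes from revealing only the supports. It involves the fixed factor through
\begin{align*}
\kappa=\max\left\{\|\B_{0,\cJ}\|_2^2:\ \cJ\subseteq[p_2],\ 1\leq|\cJ|\leq s\right\}.
\end{align*}
The columns of $\B_0$ have unit norm, so $\kappa\leq s$ always. In~\cite[Theorem~2]{sbs16} both reference factors are assumed to have the restricted isometry property $\RIP(s,\frac12)$, that is, to multiply the squared norm of each $s$-sparse vector by a number in $[\frac12,\frac32]$. In that case $\kappa\leq3/2$. The second assertion below is that theorem with the $\RIP$ assumption removed.

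\begin{theorem}\label{thm:2}
In the model \eqref{eq:model}--\eqref{eq:ball} with sparse Gaussian coefficients,
\begin{align}\label{eq:main2}
\eps^*\geq\frac14\min\left\{p,\ r^2,\ \frac{np\,\sigma^4}{4N\kappa s\sigma_a^4}\right\}.
\end{align}
In particular, let $t$ and $c_1$ be as in Theorem~\ref{thm:1}, and let $C_2=1.58\times10^{-5}\,p(1-t)/r^2$. If $\eps^*\leq\frac{2p(1-t)}{8}\min\{\frac1s,\frac{r^2}{4p}\}$, then
\begin{align}\label{eq:source2}
\eps^*\geq\frac{C_2r^2\sigma^4}{Ns^2\sigma_a^4}\,(c_1d-3).
\end{align}
\end{theorem}

\textit{Outline of Proof:} Lemmas~\ref{lem:cube} and~\ref{lem:risk} apply as they stand, and only the affinity has to be recomputed. A single column of $\A_\w$ changes along an edge, so the conditional covariance of an observation changes by a single Kronecker product.

\begin{lemma}\label{lem:gauss}
For sparse Gaussian coefficients and $\T=\supp(\X)$, every edge of the cube \eqref{eq:cube} satisfies
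\begin{align*}
\rho(\D_\w,\D_{\w'})\geq1-\frac{2N\kappa s\sigma_a^4h^2}{p\,\sigma^4}.
\end{align*}
\end{lemma}

\begin{proof}
Let the edge have direction $i$, with $\bU_i=\bu\be_j^T$. The matrices $\A_\w$ and $\A_{\w'}$ differ only in their $j$-th columns, which are $\bv\pm h\bu/\sqrt{p_2}$ for some $\bv\perp\bu$ with $\|\bv\|_2\leq1$.

Consider one observation $\y$, with coefficient support $\cS$, and let $\cJ=\{l\in[p_2]:(j-1)p_2+l\in\cS\}$. Given $\cS$, the vector $\y$ is centered Gaussian with covariance $\sigma^2\I_m+\sigma_a^2\D_\cS\D_\cS^T$. At the two ends of the edge this covariance equals $\bC\pm\Del$, where $\bC\succeq\sigma^2\I_m$ and
\begin{align*}
\Del=\frac{\sigma_a^2h}{\sqrt{p_2}}\,(\bu\bv^T+\bv\bu^T)\otimes(\B_{0,\cJ}\B_{0,\cJ}^T).
\end{align*}
We have $\|\bu\bv^T+\bv\bu^T\|_F^2\leq2$ and $\|\B_{0,\cJ}\B_{0,\cJ}^T\|_F^2\leq\kappa\|\B_{0,\cJ}\|_F^2=\kappa|\cJ|$. Since $\bbE|\cJ|=p_2s/p$,
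\begin{align}\label{eq:delta}
\bbE\|\Del\|_F^2\leq2\kappa s\sigma_a^4h^2/p .
\end{align}

The eigenvalues $\lambda_k$ of $\bC^{-1/2}\Del\bC^{-1/2}$ lie in $(-1,1)$ because $\bC\pm\Del\succ\mb{0}$. Integrating the geometric mean of the two Gaussian densities gives
\begin{align*}
&\frac{\det(\bC+\Del)^{1/4}\det(\bC-\Del)^{1/4}}{\det(\bC)^{1/2}}=\prod_k(1-\lambda_k^2)^{1/4}\\
&\qquad\geq\prod_k(1-\lambda_k^2)\geq1-\sum_k\lambda_k^2\geq1-\frac{\|\Del\|_F^2}{\sigma^4}.
\end{align*}
Hence the affinity $\rho_1$ for one pair $(\cS,\y)$ is at least $1-\bbE\|\Del\|_F^2/\sigma^4$. The $N$ pairs are i.i.d., so $\rho(\D_\w,\D_{\w'})=\rho_1^N\geq1-N(1-\rho_1)$. Now apply \eqref{eq:delta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Apply Lemma~\ref{lem:cube} with $\eps$ equal to the right side of \eqref{eq:main2}, so that $h^2\leq p\sigma^4/(8N\kappa s\sigma_a^4)$. By Lemma~\ref{lem:gauss} every edge has affinity at least $3/4$, and Lemma~\ref{lem:risk} gives \eqref{eq:main2}. The hypothesis of the second assertion again forces the minimum to be its third term. Using $n\geq d/2$ and $\kappa\leq s$, we obtain $\eps^*\geq dp\sigma^4/(32Ns^2\sigma_a^4)$. This implies \eqref{eq:source2}, because $C_2r^2<p/32$ and $c_1<1$.
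\end{proof}

\begin{table}[t]
\renewcommand{\arraystretch}{2.3}
\caption{Multiples of each scale that bound the minimax risk from below when $\eps^*$ satisfies the hypotheses of~\cite{sbs16}}
\label{table:1}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Distribution} & \textbf{Scale} & \cite{sbs16} & \textbf{This paper}\\
\hline
General & $\dfrac{d\sigma^2}{N\|\Sig_x\|_2}$ & $<1/709$ & $1/8$\\[1ex]
\hline
Sparse & $\dfrac{dp\,\sigma^2}{Ns\sigma_a^2}$ & $<1/709$ & $1/8$\\[1ex]
\hline
Sparse Gaussian & $\dfrac{dp\,\sigma^4}{Ns^2\sigma_a^4}$ & --- & $1/32$\\[1ex]
\hline
Same, with $\RIP$ & $\dfrac{dp\,\sigma^4}{Ns^2\sigma_a^4}$ & $<10^{-6}$ & $s/48$\\[1ex]
\hline
\end{tabular}
\end{table}

\section{Discussion and Conclusion}

One explicit cube, built in a single coordinate dictionary, yields all three lower bounds of~\cite{sbs16}. Table~\ref{table:1} compares the results, using $(1-t)c_1<1/(32\log2)$. Holding one factor fixed costs at most a factor of two in dimension, and the coordinatewise argument more than repays this: the constant in the main theorem grows by a factor of at least $88$. For sparse Gaussian coefficients the $\RIP$ is not needed, and assuming it improves the dependence on the sparsity from $s^{-2}$ to $s^{-1}$.

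In terms of sample size, a worst-case MSE of at most $\eps<\frac14\min\{p,r^2\}$ requires $N\geq d\sigma^2/(8\eps\|\Sig_x\|_2)$. The radius determines only the range of $\eps$ for which this holds. The first two terms of \eqref{eq:main} have the right order, since the constant estimator $\D_0$ has MSE at most $\min\{4p,r^2\}$. The third term is obtained with side information, as in the earlier work, and we make no claim that it can be attained from $\Y$ alone.

\end{document}
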